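# A Short Proof of the Cramér-Rao Scaling Law for Sparse Arrays in Measurement-Dependent SNR Regimes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Shahsavari and Pal obtained matching non-asymptotic bounds on the Cramér-Rao Bound (CRB) for the separation of two uncorrelated, equal-power Gaussian sources in white Gaussian noise. In their setting, the separation is the only unknown, and the per-sensor Signal-to-Noise Ratio (SNR) of an $M$-sensor linear array is $c/M^\alpha$ with $\alpha\ge1$. This note gives a simpler proof of their full theorem, with the same constants. A trace replaces the computation of the covariance spectrum. A single variance formula replaces the sums over coarray lags, and covers uniform, nested and coprime arrays together.**

*Index Terms*—**Coprime arrays, Cramér-Rao bound, measurement-dependent SNR, nested arrays, spatial variance.**

## I. Introduction

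Nested arrays [2] and coprime arrays [3] can spread $M$ sensors over an aperture of order $M^2$, whereas a Uniform Linear Array (ULA) has an aperture of order $M$. The CRB measures the resulting benefit without reference to any particular algorithm.

Two lines of earlier work are relevant here. The first determines how the CRB of these arrays scales with $M$. Wang, Zhang and Nehorai [4] obtained asymptotic rates at high SNR. Shahsavari, Millhiser and Pal [5] let the SNR decrease with $M$ and bounded the ratio of the nested and ULA CRBs from above. Shahsavari and Pal [1, Theorem 1] then proved matching bounds for every linear array when the SNR is $c/M^\alpha$ with $\alpha\ge1$, and evaluated them for uniform, nested and coprime arrays. We know of no other proof of that theorem.

The second line relates estimation accuracy directly to the physical sensor positions, as in [6] and the one-source analysis of [4]. In particular, it is well known that the single-source CRB is governed by the variance of the positions. Recent uses of this fact in array design include [7], [8].

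**Contributions:** We use the second viewpoint to simplify the proof of [1, Theorem 1]. The main observation is that the ULA, the nested array and the coprime array are all disjoint unions of the form

$$\{r,2r,\dots,ar\}\ \cup\ \{a+1,\,2(a+1),\dots,b(a+1)\}.$$

One application of the law of total variance therefore treats all three, with no knowledge of their difference coarrays. For the bound on arbitrary arrays, we keep the idea of [1] that the covariance is well conditioned at low SNR, but read this off from its trace. The variance identities we use are classical. The theorem is due to [1], and the contribution here is the shorter proof. A remark after the proof also finds the best constant in the upper bound.

## II. Problem Formulation and Review of Past Work

### A. Measurement Model

Let $\mathcal D=\{d_1,\dots,d_M\}\subset\mathbb R$ consist of $M\ge2$ distinct sensor positions, measured in half-wavelengths. Two far-field narrowband sources with spatial frequencies $w$ and $w+\delta$ produce the snapshots

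$$\mathbf y_l=\mathbf A\mathbf s_l+\mathbf n_l\quad(1\le l\le L),\qquad \mathbf A_{m,1}=e^{jd_mw},\quad \mathbf A_{m,2}=e^{jd_m(w+\delta)}.$$

The assumptions are those of [1].

- (A1) The $\mathbf s_l$ are i.i.d. $\mathcal{CN}(\mathbf 0,p\mathbf I_2)$.
- (A2) The $\mathbf n_l$ are i.i.d. $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_M)$ and independent of the sources.
- (A3) Only $\delta$ is unknown.

Each snapshot thus has covariance $\mathbf R=p\mathbf A\mathbf A^H+\sigma^2\mathbf I$. Write $\dot{\mathbf R}=\partial\mathbf R/\partial\delta$ and $\mathbf v_{\mathcal D}=\operatorname{vec}(\dot{\mathbf R})$. The standard formula for the Fisher information of $L$ independent $\mathcal{CN}(\mathbf 0,\mathbf R(\delta))$ vectors [9, Ch. 15] is

$$F(\delta)=L\operatorname{tr}\big(\mathbf R^{-1}\dot{\mathbf R}\,\mathbf R^{-1}\dot{\mathbf R}\big),\qquad \mathrm{CRB}_{\mathcal D}(\delta)=1/F(\delta).\tag{1}$$

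The same formula, in vectorized form, is the starting point of [1].

### B. Review of the MD-SNR Regime and the Earlier Proof

The measurement-dependent SNR (MD-SNR) regime [1], [5] is defined by

$$p/\sigma^2=c\,M^{-\alpha},\tag{2}$$

for positive constants $c$ and $\alpha$. Write $q[n]=\{q,2q,\dots,nq\}$ and $[n]=1[n]$, both empty when $n=0$. For positive integers $N_1,N_2$, the three geometries are as follows.

- **ULA:** $\mathcal D=[M]$.
- **Nested:** $\mathcal D=[N_1]\cup(N_1+1)[N_2]$, with $M=N_1+N_2$ and $\mu=\mu_{\rm Nest}=N_1/M$.
- **Coprime:** $\mathcal D=N_2[N_1]\cup N_1[2N_2]$, with $\gcd(N_1,N_2)=1$, $M=N_1+2N_2-1$ and $\mu=\mu_{\rm CP}=N_2/M$.

The proof in [1] first computes the eigenvalues of $\mathbf R$ in terms of the beampattern $|\sum_m e^{jd_m\delta}|$. It transfers them to $\mathbf R^{-T}\otimes\mathbf R^{-1}$, and then bounds the beampattern. Next it evaluates $\|\mathbf v_{\mathcal D}\|_2^2$ separately for each geometry, summing squared coarray lags with their multiplicities. This takes one sum for the ULA and three for the nested array. The value for the coprime array, whose coarray generally has holes, is stated without derivation. None of these computations is used below.

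## III. Main Result: CRB Scaling From a Trace and a Variance

*Theorem 1 (Shahsavari and Pal [1]):* Assume (A1)–(A3) and (2), with $c>0$ and $\alpha\ge1$. For every array $\mathcal D$ of $M\ge2$ sensors, and all $w$, $\delta$ and $L$,

$$\frac{\sigma^4}{L\|\mathbf v_{\mathcal D}\|_2^2}\ \le\ \mathrm{CRB}_{\mathcal D}(\delta)\ \le\ (1+2c)^2\,\frac{\sigma^4}{L\|\mathbf v_{\mathcal D}\|_2^2}.\tag{3}$$

In particular, with implied constants depending only on $c$,

$$\mathrm{CRB}_{\rm ULA}=\Theta\!\left(\frac{M^{2(\alpha-1)}}{L(M^2-1)}\right),\quad
\mathrm{CRB}_{\rm Nest}=\Theta\!\left(\frac{M^{2\alpha}}{L\,G_{\rm Nest}}\right),\quad
\mathrm{CRB}_{\rm CP}=\Theta\!\left(\frac{M^{2\alpha}}{L\,G_{\rm CP}}\right).\tag{4}$$

Here $G_{\rm Nest}=\sum_{i=1}^5\gamma_iM^{7-i}$ and $G_{\rm CP}=\sum_{i=1}^5\alpha_iM^{7-i}$, with the following coefficients.

| $i$ | $6\gamma_i$, with $\mu=\mu_{\rm Nest}$ | $6\alpha_i$, with $\mu=\mu_{\rm CP}$ |
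|---|---|---|
| 1 | $\mu^2-6\mu^4+8\mu^5-3\mu^6$ | $\mu^2+8\mu^3-56\mu^4+96\mu^5-48\mu^6$ |
| 2 | $2\mu-12\mu^3+16\mu^4-6\mu^5$ | $12\mu^2-44\mu^3+64\mu^4-48\mu^5$ |
| 3 | $1-7\mu^2+10\mu^3-3\mu^4$ | $4\mu-5\mu^2-16\mu^3+36\mu^4$ |
| 4 | $-2\mu+2\mu^2$ | $8\mu-28\mu^2+24\mu^3$ |
| 5 | $-1$ | $4\mu-12\mu^2$ |

*Proof:* **Arbitrary arrays.** The matrix $\mathbf R-\sigma^2\mathbf I=p\mathbf A\mathbf A^H$ is positive semidefinite with trace $2pM\le2c\sigma^2$. Hence every eigenvalue $\lambda_i$ of $\mathbf R$ lies in $[\sigma^2,(1+2c)\sigma^2]$. Let $\mathbf X$ be the Hermitian matrix $\dot{\mathbf R}$ written in an orthonormal eigenbasis of $\mathbf R$. By (1),

$$F(\delta)=L\sum_{i,k}\frac{|X_{ik}|^2}{\lambda_i\lambda_k},\qquad\text{while}\qquad\|\mathbf v_{\mathcal D}\|_2^2=\sum_{i,k}|X_{ik}|^2.\tag{5}$$

This proves (3).

**The three geometries.** Let $\operatorname{Var}(\mathcal D)$ be the variance of a uniformly chosen element of $\mathcal D$. Since $\dot R_{mn}=jp(d_m-d_n)e^{j(d_m-d_n)(w+\delta)}$,

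$$\|\mathbf v_{\mathcal D}\|_2^2=p^2G,\qquad G:=\sum_{m,n}(d_m-d_n)^2=2M^2\operatorname{Var}(\mathcal D).\tag{6}$$

By (2), the left side of (3) equals $M^{2\alpha}/(c^2LG)$. It remains to find $G$.

Each of the three arrays is $r[a]\cup(a+1)[b]$, where

$$(a,b,r)=\begin{cases}(M,\,0,\,1)&\text{ULA},\\ (N_1,\,N_2,\,1)&\text{nested},\\ (N_1-1,\,2N_2,\,N_2)&\text{coprime}.\end{cases}$$

In the coprime case, the shared sensor $N_1N_2$ has been assigned to the second set. In all cases $\gcd(r,a+1)=1$, so no element of $r[a]$ is divisible by $a+1$, and the union is disjoint.

A nonempty progression $q[n]$ has mean $q(n+1)/2$ and variance $q^2(n^2-1)/12$. Our two progressions have weights $x=a/M$ and $y=b/M$, and their means differ by $(a+1)(b+1-r)/2$. By the law of total variance, $\operatorname{Var}(\mathcal D)$ is the weighted average of their variances plus $xy$ times the square of this difference. An empty progression has weight zero and contributes nothing. Therefore

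$$\boxed{\ \frac{6G}{M^2}=x\,r^2(a^2-1)+y\,(a+1)^2\Big[b^2-1+3x\,(b+1-r)^2\Big].\ }\tag{7}$$

For the ULA, this reads $G=M^2(M^2-1)/6$. The polynomials $G_{\rm Nest}$ and $G_{\rm CP}$ are the other two cases of (7) multiplied out, as we now check.

For the nested array, $x=\mu$ and $y=1-\mu$. With $h=y^3(1+3x)=1-6\mu^2+8\mu^3-3\mu^4$, the right side of (7) is

$$x(x^2M^2-1)+(xM+1)^2(hM^2-y).$$

For the coprime array, $x=1-2\mu$, $y=2\mu$ and $r=\mu M$, so it is

$$x\mu^2M^2(x^2M^2-1)+2\mu(xM+1)^2\big[(7-6\mu)\mu^2M^2+6x\mu M+2-6\mu\big].$$

These two expressions have the following coefficients.

| Power | Nested | Coprime |
|---|---|---|
| $M^4$ | $x^2h$ | $x^3\mu^2+2x^2\mu^3(7-6\mu)$ |
| $M^3$ | $2xh$ | $12x^3\mu^2+4x\mu^3(7-6\mu)$ |
| $M^2$ | $h+x^3-x^2y$ | $4x^2\mu(1+3\mu)+2\mu^3(7-6\mu)-x\mu^2$ |
| $M$ | $-2xy$ | $4x\mu(2-3\mu)$ |
| $1$ | $-1$ | $4\mu(1-3\mu)$ |

Row by row, these equal $6\gamma_i$ and $6\alpha_i$. Thus $G=G_{\rm Nest}$ and $G=G_{\rm CP}$, respectively, and (4) follows. ∎

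The two remarks below are not needed for the theorem.

*Remark 1 (Rates):* The growth rates can be read from (7) without expanding it. Fix $\mu_{\rm Nest}\in(0,1)$ or $\mu_{\rm CP}\in(0,1/2)$. The term $3xy(a+1)^2(b+1-r)^2$ has order $M^4$, and the remaining terms are nonnegative and $O(M^4)$. Hence $G=\Theta(M^6)$. Under the hypotheses of Theorem 1, the ratio of either sparse-array CRB to the ULA CRB is therefore $\Theta(M^{-2})$, with constants depending on $c$ and $\mu$. The only other possible coprime value is $\mu_{\rm CP}=1/2$. It forces $N_1=1$, so the array is then a ULA.

*Remark 2 (Best upper constant):* Formula (5) also allows $(1+2c)^2$ in (3) to be lowered to $(1+c)^2$. Put $\tau=\sigma^2+pM\le(1+c)\sigma^2$. For $i\ne k$, the trace argument gives $\lambda_i+\lambda_k\le2\tau$, so $\lambda_i\lambda_k\le\tau^2$.

For the diagonal terms, choose eigenvectors $3,\dots,M$ in $\ker\mathbf A^H$. Since $\dot{\mathbf R}=p(\dot{\mathbf A}\mathbf A^H+\mathbf A\dot{\mathbf A}^H)$, we have $X_{ii}=0$ for $i\ge3$. Then $\operatorname{tr}\dot{\mathbf R}=0$ gives $|X_{11}|=|X_{22}|$, and

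$$\lambda_1^{-2}+\lambda_2^{-2}\ge2/(\lambda_1\lambda_2)\ge2/\tau^2.$$

Hence $F(\delta)\ge L\|\mathbf v_{\mathcal D}\|_2^2/\tau^2$, as claimed. No smaller constant depending only on $c$ is possible. Indeed, for $\alpha=1$, $\mathcal D=\{1,2\}$ and $\delta=\pi$, we have $\mathbf R=(1+c)\sigma^2\mathbf I$, and equality holds.

## IV. Numerical Examples

The following six-sensor examples can be checked by hand. They compare (7) with the direct evaluation $G=2\big[M\sum_m d_m^2-(\sum_m d_m)^2\big]$.

| Array | $\mathcal D$ | $(a,b,r)$ | Direct evaluation | From (7) |
|---|---|---|---|---|
| ULA | $\{1,2,3,4,5,6\}$ | $(6,0,1)$ | $2(6\cdot91-21^2)=210$ | $6(35+0)=210$ |
| Nested | $\{1,2,3,4,8,12\}$ | $(3,3,1)$ | $2(6\cdot238-30^2)=1056$ | $6(4+172)=1056$ |
| Coprime | $\{2,3,4,6,9,12\}$ | $(2,4,2)$ | $2(6\cdot290-36^2)=888$ | $6(4+144)=888$ |

The polynomials of Theorem 1 also give $1056$ and $888$ at $M=6$, with $\mu_{\rm Nest}=1/2$ and $\mu_{\rm CP}=1/3$.

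## V. Conclusion

Under (A1)–(A3), the CRB scaling law in the MD-SNR regime with $\alpha\ge1$ follows from two facts. The trace of the signal covariance keeps $\mathbf R$ within a constant factor of $\sigma^2\mathbf I$, and $\|\mathbf v_{\mathcal D}\|_2^2$ is $2p^2M^2$ times the variance of the sensor positions. Because uniform, nested and coprime arrays belong to one family built from two progressions, the single formula (7) yields all three explicit expressions of [1].
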